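\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title[Negative moments of second moment estimators]{Sharp small ball bounds and negative moments of second moment estimators for stationary processes in Wiener chaos}
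\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the stationary process obtained by shifting a nonconstant polynomial functional, of degree at most $q$, of a stationary Gaussian noise. Assume that the estimator $\frac1T\int_0^TX_t^2dt$ of $\E[X_0^2]$ is consistent. We prove that, for any fixed distinct times, $(X_{t_1},\dots,X_{t_n})$ falls in a cube of side $\varepsilon$ with probability $O(\varepsilon^{n/q})$, and has a density in $L^r$ for $1\le r<q/(q-1)$. These are the exponents of independent observations, and they are optimal. It follows that the discrete second moment estimator has a negative moment of order $p$ when $n>2pq$, which is also optimal. The negative moments of each order are uniformly bounded when the observation window is bounded below and the mesh is small enough. Such a bound was known for purely nondeterministic Gaussian processes. An example shows that finiteness of the degree cannot be replaced by any rate of decay of the chaos expansion.
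\end{abstract}

\maketitle

\section{Introduction}

Estimators of the drift of an Ornstein-Uhlenbeck process are often negative powers of an empirical second moment. Their moments, and their Wasserstein distance to a limit law, therefore depend on how small that second moment can be.

For a process $X$, consider the two usual estimators
\[
\widehat f_T(X)\coloneqq\frac1T\int_0^TX_t^2\,dt,\qquad
\widetilde f_{n,\Delta}(X)\coloneqq\frac1n\sum_{i=1}^nX_{i\Delta}^2 .
\]
Douissi, Es-Sebaiy, Kerchev and Nourdin \cite[Proposition 6.3]{DEKN} bounded their negative moments, for long windows and small meshes, when $X$ is a centered, mean-square continuous, stationary Gaussian process which is purely nondeterministic:
\begin{equation}\label{eq:pnd}
\bigcap_{t\in\R}\overline{\spn}\{X_s:s\le t\}=\{0\}.
\end{equation}
Under \eqref{eq:pnd}, Karhunen's theorem writes $X$ as a one-sided moving average. Each block of time then carries fresh randomness, to which the Carbery-Wright inequality is applied conditionally.

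We study how far this result can be pushed. We show that no fresh randomness is needed and that the first chaos can be replaced by any finite sum of chaoses, but not by an infinite sum. We also find the exact number of observations needed in the worst case.

Let $W$ be an isonormal Gaussian process over a real separable Hilbert space $\HC$. Let $(U_t)_{t\in\R}$ be a strongly continuous orthogonal group on $\HC$, and denote also by $U_t$ the induced shift of functionals of $W$. Write $\cP^q$ for the sum of the Wiener chaoses of orders $0,\dots,q$. We consider measurable versions of the stationary processes
\begin{equation}\label{eq:model}
X_t=U_tF,\qquad F\in\cP^q\ \text{ nonconstant}.
\end{equation}
The case $q=1$ covers all nonconstant mean-square continuous stationary Gaussian processes. Larger values of $q$ cover polynomials of such processes, their linear filters, and stationary Hermite-driven Ornstein-Uhlenbeck processes. We make one hypothesis.

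\begin{assumption}\label{ass}
$\widehat f_T(X)\to\E[X_0^2]$ in probability as $T\to\infty$.
\end{assumption}

It holds whenever $X$ is ergodic, and in particular for a Gaussian process with square integrable covariance, as in \cite{DEKN}. It allows processes which are determined by their values on an arbitrarily short interval. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be given by \eqref{eq:model} and satisfy Assumption \ref{ass}. Fix $t_1<\dots<t_n$. There is $C>0$, depending on $X$ and on these times, such that for all $\varepsilon>0$ and $b\in\R^n$,
\begin{equation}\label{eq:main}
\PP\Big(\max_{1\le k\le n}|X_{t_k}-b_k|\le\varepsilon\Big)\le C\varepsilon^{n/q}.
\end{equation}
Moreover, $(X_{t_1},\dots,X_{t_n})$ has a density, which belongs to $L^r(\R^n)$ for $1\le r<q/(q-1)$.
\end{theorem}

For $n=1$, \eqref{eq:main} follows from the Carbery-Wright inequality \cite{CW}. For $q=1$ we read $q/(q-1)$ as $\infty$, and the theorem is the classical invertibility of the covariance matrix. In general, it says that every new observation gains the full factor $\varepsilon^{1/q}$, as if the observations were independent.

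\begin{theorem}\label{thm:neg}
Let $X$ be given by \eqref{eq:model} and satisfy Assumption \ref{ass}, and let $p>0$.
\begin{enumerate}
\item[(i)] If $n>2pq$, then $\E[\widetilde f_{n,\Delta}(X)^{-p}]<\infty$ for every $\Delta>0$.
\item[(ii)] Let $X^\theta_t\coloneqq X_t-e^{-\theta t}\xi$, where $\theta\in\R$ and $\xi$ is any random variable, possibly $0$. For every $T_0>0$ there is $\Delta_0>0$ such that
\[
\sup_{\Delta\le\Delta_0,\ n\Delta\ge T_0}\E\big[\widetilde f_{n,\Delta}(X^\theta)^{-p}\big]<\infty,
\qquad
\sup_{T\ge T_0}\E\big[\widehat f_T(X^\theta)^{-p}\big]<\infty .
\]
\end{enumerate}
\end{theorem}

The next theorem shows that the exponents cannot be improved and that neither hypothesis can be dropped. Here $Z$ is the centered Gaussian process with covariance $e^{-|t|}$, and $J_d$ is the projection on the $d$th chaos.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] The process $X=Z^q$ satisfies \eqref{eq:model} and Assumption \ref{ass}. For $b=0$ and $\varepsilon\le1$, the probability in \eqref{eq:main} is at least $c\varepsilon^{n/q}$ for some $c>0$. The density is not in $L^{q/(q-1)}$ if $q\ge2$, and $\E[\widetilde f_{n,\Delta}(X)^{-p}]=\infty$ whenever $n\le2pq$.
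\item[(ii)] For $q\ge2$ there is a centered process \eqref{eq:model}, with covariance proportional to $e^{-|t|}$, for which both estimators have an infinite negative moment of order $1/(2q-2)$, for all $T$, $n$ and $\Delta$.
\item[(iii)] Let $(\epsilon_d)_{d\ge0}$ be any positive sequence. There is a centered ergodic process $X_t=U_tF$ with continuous paths, satisfying \eqref{eq:pnd} and $|\E[X_0X_t]|\le Ce^{-|t|}$, such that
\[
\|J_d(X_0-Z_0)\|_{L^2}\le\epsilon_d\quad\text{for all }d\ge0,
\]
while $\E[\widehat f_T(X)^{-p}]=\E[\widetilde f_{n,\Delta}(X)^{-p}]=\infty$ for all $p,T,\Delta>0$ and $n\ge1$.
\end{enumerate}
\end{theorem}

Apart from \cite{DEKN}, whose Berry-Esseen bounds were recently sharpened in \cite{EC}, the closest earlier results fall into three groups.

\begin{itemize}
\item \emph{General polynomial vectors.} A vector with $n$ components in $\cP^q$ has a density exactly when they are algebraically independent \cite{NNP}. The density then lies in $L^r$ for $r$ in a range which shrinks to $1$ as $n$ grows \cite[Theorem 4.1]{BKZ}; see also \cite{KZh}. For $q\ge2$ this deterioration is unavoidable. Indeed, the example in Theorem \ref{thm:sharp}(ii) has small ball probability at least $c\varepsilon^{1/(q-1)}$ in every dimension.
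\item \emph{Hermite processes.} Loosveldt, Nachit, Nourdin and Tudor proved that their finite-dimensional distributions have densities, using a form of local nondeterminism \cite{LNNT1}, and that these are smooth in the Rosenblatt case \cite{LNNT2}. Moldavskaya \cite{Mo} obtained Schwartz densities for all orders, and for Wiener integrals. These conclusions are stronger than ours, but concern particular kernels. By Theorem \ref{thm:sharp}(i), they fail in the class \eqref{eq:model}.
\item \emph{Negative moments along central limit theorems.} For Malliavin derivatives of Breuer-Major sums, these were bounded in \cite{HNTX} under a nondeterminism condition. Herry, Malicet and Poly \cite{HMP} showed that a nondegenerate Gaussian limit of the top chaos is enough. We assume no limit theorem.
\end{itemize}

The main new tool is an algebraic version of Karhunen's theorem, Proposition \ref{prop:K}. It says that the polynomial functionals of any ergodic Gaussian noise admit a shift-covariant filtration by subalgebras, with trivial remote past, which grows by the addition of new polynomial variables. No closures are taken, and this is why deterministic noises are allowed. The argument gives no explicit constants.

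Section \ref{sec:prelim} collects the facts on Wiener space that we use. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorems \ref{thm:neg} and \ref{thm:sharp} in Section \ref{sec:neg}. Section \ref{sec:OU} treats drift estimation. Two auxiliary results which do not involve stationarity are proved in Section \ref{sec:tech}.

\section{Elements of polynomial calculus on Wiener space}\label{sec:prelim}

We refer to \cite{Nu} for the multiple integrals $I_d$ and the Malliavin derivative $D$. A kernel $f\in\HC^{\odot d}$ is identified with the symmetric multilinear form $f(h_1,\dots,h_d)=\langle f,h_1\otimes\dots\otimes h_d\rangle$. If $F-I_d(f)\in\cP^{d-1}$ with $f\ne0$, we say that $F$ has \emph{degree} $d$ and \emph{top form} $F^\sharp(h)\coloneqq f(h,\dots,h)$. The letters $c,C$ in estimates denote positive constants which may change from line to line. We use three standard facts.

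\begin{itemize}
\item \emph{Product formula.} The space $\cP=\bigcup_d\cP^d$ is an algebra. For nonzero $F,G\in\cP$ we have $\deg(FG)=\deg F+\deg G$ and $(FG)^\sharp=F^\sharp G^\sharp$.
\item \emph{Hypercontractivity.} On $\cP^d$, all $L^p$ norms with $1\le p<\infty$ are equivalent.
\item \emph{Shifts.} The formula $U_tI_d(f)=I_d(U_t^{\otimes d}f)$ defines algebra automorphisms of $\cP$ which preserve degrees and joint laws.
\end{itemize}

We say that $U$ has \emph{continuous spectrum} if it has no eigenvector in the complexification of $\HC$. Convolutions of atomless measures are atomless, so in this case every centered $G\in\cP$ has an atomless spectral measure $\mu_G$. If the $s_j$ are distinct, the $a_j$ are not all zero and $G\neq0$, then
\[
\Big\|\sum_ja_jU_{s_j}G\Big\|_{L^2}^2=\int_\R\Big|\sum_ja_je^{is_j\lambda}\Big|^2\mu_G(d\lambda)>0,
\]
because the integrand has only countably many zeros. Applied to the top chaos, this gives
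\begin{equation}\label{eq:torsion}
\deg\Big(\sum_ja_jU_{s_j}F\Big)=\deg F\qquad\text{for all nonconstant }F\in\cP.
\end{equation}

For $d\ge1$, let $\cD^d$ be the span of $\cP^{d-1}$ and of the products $FG$, where $F,G$ are nonconstant and $\deg F+\deg G=d$. An indexed family of nonconstant elements of $\cP$ is \emph{free} if, for every $d$, its members of degree $d$ are linearly independent modulo $\cD^d$. From now on, spans, bases and generated algebras $\R[\,\cdot\,]$ are purely algebraic.

\begin{proposition}\label{prop:free}
Let $\dim\HC=\infty$ and let $G_1,\dots,G_m$ be free. Then
\begin{enumerate}
\item[(a)] the forms $G_1^\sharp,\dots,G_m^\sharp$ are algebraically independent;
\item[(b)] the law of $(G_1,\dots,G_m)$ is bounded by a multiple of $\nu(dx)\coloneqq\prod_{i=1}^m(1+x_i^2)^{-1}dx$.
\end{enumerate}
\end{proposition}

This is a version of the known principle that polynomials of large strength behave like independent variables. See \cite{AH,ESS,KZ} for the algebraic side, and \cite{Ka} for an approximate version for Gaussian polynomials. We use it only as a tool, and give a full proof in Section \ref{sec:tech}.

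Give each $G_i$ the weight $\deg G_i$. By (a), the degree of $Q(G_1,\dots,G_m)$ is the weighted degree of the polynomial $Q$. Its top form is the part of $Q$ of highest weight, evaluated at $G_1^\sharp,\dots,G_m^\sharp$.

Put $\cB^d\coloneqq\R[\cP^d]$. A \emph{coordinate system} of $\cB^d$ is a family made of a basis of $\cP^j$ modulo $\cD^j$ for each $1\le j\le d$. It generates $\cB^d$, by induction on $d$. Hence $\cB^d$ is the polynomial algebra in any of its coordinate systems. Comparing weights, we also get $\cD^d=\cB^{d-1}\cap\cP^d$.

\section{Small ball estimates for stationary chaos processes}\label{sec:main}

\subsection{Reduction to continuous spectrum}
Write $\HC=\HC_c\oplus\HC_{pp}$ for the decomposition of $U$ into its continuous and pure point parts. Let $W_c$ and $W_{pp}$ be the corresponding restrictions of $W$, which are independent.

\begin{lemma}\label{lem:red}
Under Assumption \ref{ass}, $F$ is a functional of $W_c$ alone.
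\end{lemma}

\begin{proof}
Expand $F=\sum_jA_jP_j$, where $(A_j)$ is an orthonormal basis of $L^2(\sigma(W_c))$ and the $P_j\in\cP^q$ are functionals of $W_{pp}$. Let $d$ be the largest degree of the $P_j$, and suppose that $d\ge1$. Write $J_dP_j=I_d(g_j)$.

The series $G\coloneqq\E[F^2\mid W_{pp}]=\sum_jP_j^2$ converges in $L^2$, by hypercontractivity. So $G$ has degree $2d$, with the nonzero and nonnegative top form $G^\sharp(h)=\sum_jg_j(h,\dots,h)^2$.

By the mean ergodic theorem and Assumption \ref{ass}, $\frac1T\int_0^TU_t(F^2)dt$ tends to a constant in $L^2$. Conditioning on $W_{pp}$ and projecting on the chaos of order $2d$, we get
\[
\frac1T\int_0^TG^\sharp(U_{-t}h)\,dt\longrightarrow0,\qquad h\in\HC_{pp}.
\]
The integrand is nonnegative and almost periodic, so it vanishes identically. Thus $G^\sharp=0$, a contradiction.
\end{proof}

We may therefore replace $\HC$ by $\HC_c$. For the rest of this section $U$ has continuous spectrum and $\HC\neq\{0\}$. In particular, $\dim\HC=\infty$.

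\subsection{An algebraic Karhunen decomposition}

\begin{proposition}\label{prop:K}
For every $d\ge0$ there are families $\by$ and $\be$ in $\cP^d$ such that, with $\cA_t\coloneqq\R[U_t\by]$, the following hold.
\begin{enumerate}
\item[(K1)] The family $\by$ and the elements $U_ue$, for $u>0$ and $e\in\be$, together form a coordinate system of $\cB^d$.
\item[(K2)] For $t>0$, $\cA_t$ is generated by $\cA_0$ and the elements $U_ue$, for $0<u\le t$ and $e\in\be$.
\item[(K3)] No form of positive degree is, for every $t\in\R$, the top form of an element of $\cA_t$.
\end{enumerate}
\end{proposition}

By shifting, (K1) and (K2) hold with any time $s$ in place of $0$. In particular $\cA_t$ increases with $t$. If $G\in\cB^d$ is nonconstant, (K3) gives $s$ with $G\notin\cA_s$. Then $G$ is a polynomial over $\cA_s$ in finitely many $U_ue$ with $u>s$, and $G\in\cA_t$ exactly when $t$ is at least the largest $u$ which occurs. Hence
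\begin{equation}\label{eq:half}
\{t:G\in\cA_t\}=[\tau,\infty)\quad\text{for some }\tau\in\R.
\end{equation}

\begin{proof}
For $d=0$ take empty families. Let $d\ge1$, and let $\by$, $\be$ and $\cA_t$ be given for $d-1$. We construct families $\by'$ and $\be'$ of degree $d$ to be added to $\by$ and $\be$.

\smallskip\noindent
\emph{Step 1: the family $\be'$.} By Zorn's lemma, there is a maximal family $\be'\subset\cP^d$ such that the elements $U_ue$, for $u\in\R$ and $e\in\be'$, are linearly independent modulo $\cD^d$. Put
\[
\cK\coloneqq\cD^d\oplus\spn\{U_u\be':u\in\R\},\qquad
\cK_t\coloneqq(\cA_t\cap\cP^d)\oplus\spn\{U_u\be':u\le t\}.
\]
For nonconstant $G\in\cK$, \eqref{eq:half} shows that $\tau(G)\coloneqq\min\{t:G\in\cK_t\}$ is a well defined real number. Set $\tau=-\infty$ on constants. For real $a\ne0$ and $s$,
\begin{equation}\label{eq:tau}
\tau(G+H)\le\max\{\tau(G),\tau(H)\},\qquad\tau(aU_sG)=\tau(G)+s.
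\end{equation}

\smallskip\noindent
\emph{Step 2: extension of $\tau$ to $\cP^d$.} Let $\cS$ be the set of operators $S=1-R$, where $R$ is a finite linear combination of shifts $U_s$ with $s<0$. It is a commutative semigroup which preserves $\cK$. For nonconstant $G\in\cK$ we have $\tau(RG)<\tau(G)$, so \eqref{eq:tau} gives $\tau(SG)=\tau(G)$. This also holds for constants.

Let $G\in\cP^d$. By maximality of $\be'$, a nontrivial linear combination of shifts of $G$ lies in $\cK$. After shifting and rescaling it, we get $SG\in\cK$ for some $S\in\cS$. Define $\tau(G)\coloneqq\tau(SG)$. If also $S'G\in\cK$, then $\tau(SG)=\tau(SS'G)=\tau(S'G)$, so the definition is consistent. Using a common $S$ for two elements, we see that \eqref{eq:tau} holds on all of $\cP^d$.

The sets $M_t\coloneqq\{G\in\cP^d:\tau(G)\le t\}$ are thus increasing subspaces. They are preserved by $\cS$ and satisfy
\begin{equation}\label{eq:M}
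U_sM_t=M_{t+s},\qquad M_t\cap\cK=\cK_t .
\end{equation}
If $S=1-R$ and $SG\in\cK$, then
\[
G=(1+R+\dots+R^{k-1})SG+R^kG .
\]
The first term lies in $\cK$, and $\tau(R^kG)\to-\infty$ by \eqref{eq:tau}. Together with \eqref{eq:M}, this yields
\begin{equation}\label{eq:dense}
\cP^d=M_0+\cK,\qquad M_t=M_0+\cK_t\quad(t>0).
\end{equation}

\smallskip\noindent
\emph{Step 3: the family $\by'$, and proof of (K1) and (K2).} Let $\by'$ be a basis of $M_0$ modulo $M_0\cap\cD^d=\cA_0\cap\cP^d$. By \eqref{eq:dense}, $\by'$ and the $U_u\be'$ with $u>0$ span $\cP^d$ modulo $\cD^d$.

To check independence, suppose that $G+H\in\cD^d$, with $G\in\spn\by'$ and $H\in\spn\{U_u\be':u>0\}$. Then $G\in M_0\cap\cK=\cK_0$, which forces $H=0$. So $G\in M_0\cap\cD^d$, and $G=0$. This proves (K1).

Let $\cA'_t\coloneqq\R[U_t\by,U_t\by']$. Since $M_t=\spn(U_t\by')\oplus(\cA_t\cap\cP^d)$, we have
\begin{equation}\label{eq:Aprime}
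\cA'_t=\R[\cA_t\cup M_t],\qquad\cA'_t\cap\cP^d=M_t,
\end{equation}
the second identity by comparison of weights. Now (K2) follows from \eqref{eq:dense}, \eqref{eq:Aprime} and (K2) for $d-1$.

\smallskip\noindent
\emph{Step 4: proof of (K3).} Suppose that some form $\beta$ of positive degree is the top form of an element of $\cA'_t$ for every $t$. Choose $\beta$ of minimal degree.

For each $t$, shift the coordinate system of (K1) by $t$ and take top forms. This gives algebraically independent homogeneous generators of one and the same graded algebra. In these variables, $\beta$ is a weighted homogeneous polynomial in $(U_t\by)^\sharp$ and $(U_t\by')^\sharp$ alone. Let $L$ be the span of its partial derivatives with respect to the variables of weight $d$.

The space $L$ does not depend on $t$. Indeed, $d$ is the largest weight. In a change of generators, the old variables of weight $d$ therefore occur only in the new variables of weight $d$, and they occur linearly with constant coefficients. The chain rule gives the claim.

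Each nonzero element of $L$ thus has degree $\deg\beta-d$ and is the top form of an element of $\cA'_t$ for every $t$. By minimality, either $L=\{0\}$ or $\deg\beta=d$. If $L=\{0\}$, then $\beta$ is the top form of an element of $\cA_t$ for every $t$, against (K3) for $d-1$.

Suppose that $\deg\beta=d$. By \eqref{eq:Aprime} there are $G_t\in M_t$ with $G_t^\sharp=\beta$. Choose $S\in\cS$ with $SG_0\in\cK$. As $SG_t-SG_0\in\cP^{d-1}\subset\cD^d$, we have $SG_t\in\cK\cap M_t=\cK_t$. Moreover, all the $SG_t$ have the same component in $\spn\{U_u\be':u\in\R\}$. Letting $t\to-\infty$ shows that this component is zero. Hence $SG_t\in\cA_t$ for every $t$. By \eqref{eq:torsion} these elements have degree $d$, and so they have a common top form. This again contradicts (K3) for $d-1$.
\end{proof}

\subsection{Leading terms}
Apply Proposition \ref{prop:K} with $d=q$, and call the elements $U_ue$, for $u\in\R$ and $e\in\be$, \emph{innovations}. Fix a total order on $\be$. Order the innovations by their time $u$, and break ties by $e$. Shifts preserve this order. The following construction is modelled on the leaders and initials of difference algebra.

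For an innovation $z=U_ue$, let $\cB_{<z}$ be the algebra generated by $\bigcup_{s<u}\cA_s$ and the $U_ue'$ with $e'<e$. For any $s<u$, it is the polynomial algebra in $U_s\by$ and the innovations of time larger than $s$ which precede $z$.

Let $G\in\cB^q$ be nonconstant. As in the proof of \eqref{eq:half}, there is an innovation $z$ with $G\in\cB_{<z}[z]\setminus\cB_{<z}$. It is unique, since $z<z'$ implies $\cB_{<z}[z]\subset\cB_{<z'}$. Let $a\ge1$ be the degree of $G$ in $z$, and let $G'\in\cB_{<z}$ be the coefficient of $z^a$. Then $\deg G'\le\deg G-a$. We repeat this with $G'$ until we reach a constant $\kappa\ne0$. This defines the \emph{leading term}
\begin{equation}\label{eq:lt}
\operatorname{lt}(G)=\kappa z_1^{a_1}\cdots z_l^{a_l},\qquad z_1>\dots>z_l,\qquad a_1+\dots+a_l\le\deg G.
\end{equation}
Adding a constant to $G$ does not change $\operatorname{lt}(G)$. Since $U_t\cB_{<z}=\cB_{<U_tz}$, we have
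\begin{equation}\label{eq:cov}
\operatorname{lt}(U_tG)=U_t\operatorname{lt}(G).
\end{equation}

The next lemma, proved in Section \ref{sec:tech}, compares polynomials with their leading terms. We use the lexicographic order in which $x_m$ is the most significant variable.

\begin{lemma}\label{lem:roots}
Let $Q_1,\dots,Q_n$ be nonzero real polynomials on $\R^m$, with leading terms $\kappa_k\prod_ix_i^{\alpha_{ki}}$. Assume that $\sum_k\alpha_{ki}\le q$ for all $i$. There is a Borel map $\delta:\R^m\to[0,1]^m$ such that
\[
|Q_k|\ge|\kappa_k|\prod_i\delta_i^{\alpha_{ki}}\quad\text{a.e. for each }k,
\qquad
\int\varphi(\delta)\,d\nu\le(\pi+2q)^m\int_{[0,1]^m}\varphi(u)\,du
\]
for every Borel function $\varphi:[0,1]^m\to[0,\infty]$ which is nonincreasing in each variable.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
Write $\operatorname{lt}(F)$ as in \eqref{eq:lt}. Choose $s$ smaller than the times of all the innovations $U_{t_k}z_j$. In the coordinate system (K1) shifted by $s$, we can write
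\[
X_{t_k}=Q_k(G_1,\dots,G_m),\qquad k=1,\dots,n.
\]
Here we list first the members of $U_s\by$ which occur, and then the innovations which occur, in increasing order. The family $G_1,\dots,G_m$ is free, so its law is at most $C\nu$.

By construction, the lexicographic leading term $\kappa\prod_ix_i^{\alpha_{ki}}$ of $Q_k$ represents $\operatorname{lt}(X_{t_k})$. So $\alpha_{ki}=0$ if $G_i\in U_s\by$. If $G_i$ is one of the listed innovations, then by \eqref{eq:cov}, $\alpha_{ki}$ is the exponent of $U_{-t_k}G_i$ in $\operatorname{lt}(F)$. The innovations $U_{-t_1}G_i,\dots,U_{-t_n}G_i$ are distinct, and therefore
\begin{equation}\label{eq:col}
c_i\coloneqq\sum_{k=1}^n\alpha_{ki}\le a_1+\dots+a_l\le q .
\end{equation}
It is essential that this bound does not depend on $n$.

\smallskip\noindent
\emph{The small ball estimate.} Let $I\coloneqq\{i:c_i=q\}$. We claim that the linear map
\[
\Lambda v\coloneqq\big(\alpha v,\ (v_i)_{i\notin I}\big),\qquad v\in\R^m,
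\]
is injective. Let $v\ne0$ be supported in $I$, and let $i$ be the largest index with $v_i\ne0$. Equality in \eqref{eq:col} implies that every $z_j$ is one of the $U_{-t_k}G_i$. In particular $G_i=U_{t_k}z_l$ for some $k$, so $G_i$ is the smallest variable in $\operatorname{lt}(X_{t_k})$. Then $(\alpha v)_k=\alpha_{ki}v_i\ne0$, which proves the claim.

The polynomials $Q_k-b_k$ have the same leading terms as the $Q_k$. Apply Lemma \ref{lem:roots} to them and substitute $u_i=e^{-v_i}$. With $\ell\coloneqq\log(|\kappa|/\varepsilon)$, we get
\[
\PP\Big(\max_k|X_{t_k}-b_k|\le\varepsilon\Big)\le C\int_{\{v\in\R_+^m:\ (\alpha v)_k\ge\ell\text{ for all }k\}}e^{-\sum_iv_i}\,dv .
\]
Let $w$ be the vector $(\ell,\dots,\ell,0,\dots,0)$, with $n$ entries equal to $\ell$. On the domain of integration,
\[
q\sum_iv_i=\sum_k(\alpha v)_k+\sum_i(q-c_i)v_i\ge n\ell+|\Lambda v-w|.
\]
If $\Lambda v_0$ is the orthogonal projection of $w$ on the range of $\Lambda$, then $|\Lambda v-w|\ge c|v-v_0|$ by injectivity. The integral is thus at most $Ce^{-n\ell/q}$, with $C$ independent of $\ell$ and $b$. This is \eqref{eq:main}.

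\smallskip\noindent
\emph{The density.} Let $i(k)$ be the index with $G_{i(k)}=U_{t_k}z_1$. Then $x_{i(k)}$ is the last variable on which $Q_k$ depends, and $i(1)<\dots<i(n)$. With the other variables fixed, $Q=(Q_1,\dots,Q_n)$ is a triangular map of $(x_{i(1)},\dots,x_{i(n)})$, with Jacobian
\[
\mathcal J=\prod_{k=1}^n\partial_{i(k)}Q_k .
\]
Solving for one variable at a time, we see that each point has at most $q^n$ preimages at which $\mathcal J\ne0$. The change of variables formula gives, for Borel $\psi\ge0$,
\begin{equation}\label{eq:area}
\int\psi(Q)|\mathcal J|\,d\nu\le C\int_{\R^n}\psi(y)\,dy .
\end{equation}

The leading monomial of $\partial_{i(k)}Q_k$ represents $U_{t_k}(z_1^{a_1-1}z_2^{a_2}\cdots z_l^{a_l})$. For these polynomials the sums \eqref{eq:col} are therefore at most $q-1$. By Lemma \ref{lem:roots},
\[
\int|\mathcal J|^{1-r}d\nu\le C\Big(\int_0^1u^{-(r-1)(q-1)}du\Big)^m<\infty
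\qquad\text{for }1<r<\frac q{q-1}.
\]
Let $r'=r/(r-1)$. H\"older's inequality and \eqref{eq:area} give
\[
\E[\psi(X_{t_1},\dots,X_{t_n})]
\le C\Big(\int\psi(Q)^{r'}|\mathcal J|\,d\nu\Big)^{1/r'}\Big(\int|\mathcal J|^{1-r}d\nu\Big)^{1/r}
\le C\|\psi\|_{L^{r'}(\R^n)} .
\]
By duality, the vector has a density in $L^r(\R^n)$. \qed

\section{Negative moments for stationary and non-stationary processes}\label{sec:neg}

\subsection{Proof of Theorem \ref{thm:neg}}
By \eqref{eq:main}, $\PP(\widetilde f_{n,\Delta}(X)\le\varepsilon)\le C\varepsilon^{n/(2q)}$, which gives (i).

For (ii), assume by Lemma \ref{lem:red} that $U$ has continuous spectrum. Then Theorem \ref{thm:main} applies to the shifts of every nonconstant element of $\cP^q$.

\smallskip\noindent
\emph{Discrete-time observations.} For $h>0$, put $F_h\coloneqq U_hF-e^{-\theta h}F$. It is nonconstant by \eqref{eq:torsion}, and
\begin{equation}\label{eq:diff}
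X^\theta_{t+h}-e^{-\theta h}X^\theta_t=U_tF_h .
\end{equation}
Fix an integer $m>2pq$ and let $V_h\coloneqq\sum_{j=0}^{m-1}(U_{jh}F_h)^2$. The function $h\mapsto\E[V_h^{-p}]$ is finite by (i), and lower semicontinuous by Fatou's lemma. By Baire's theorem, it is bounded by some $K$ on an interval $[h_0,h_1]$ with $0<h_0<h_1<T_0/(m+1)$. Set $\Delta_0\coloneqq h_1-h_0$.

Let $\Delta\le\Delta_0$ and $n\Delta\ge T_0$. Choose an integer $k$ with $h\coloneqq k\Delta\in[h_0,h_1]$. Then $n\ge(m+1)k$. So $\{1,\dots,n\}$ contains
\[
N\coloneqq k\Big\lfloor\frac n{(m+1)k}\Big\rfloor\ge\frac n{2(m+1)}
\]
disjoint progressions $\{i,i+k,\dots,i+mk\}$. Let $i_1,\dots,i_N$ be their first terms. By \eqref{eq:diff}, $U_{i\Delta}V_h\le C\sum_{j=0}^m(X^\theta_{(i+jk)\Delta})^2$. Hence
\[
\widetilde f_{n,\Delta}(X^\theta)\ge\frac cN\sum_{j=1}^NU_{i_j\Delta}V_h,
\]
where $c>0$ depends only on $m$, $\theta$ and $T_0$. Convexity of $x^{-p}$ gives $\E[\widetilde f_{n,\Delta}(X^\theta)^{-p}]\le c^{-p}K$.

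\smallskip\noindent
\emph{Continuous-time observations.} Let $T\ge T_0$. Since $X$ is mean-square continuous, $\widetilde f_{n,T/n}(X^\theta)\to\widehat f_T(X^\theta)$ in probability as $n\to\infty$. By Fatou's lemma, $\E[\widehat f_T(X^\theta)^{-p}]\le c^{-p}K$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
(i) The process $Z^q$ is ergodic. The vector $(Z_{t_1},\dots,Z_{t_n})$ has a continuous positive density. So on $(0,1)^n$ the density of $(X_{t_1},\dots,X_{t_n})$ is at least $c\prod_kx_k^{1/q-1}$. The three assertions follow by integration.

\smallskip
(ii) Take $X_t=\eta^{q-1}Z_t$, where $\eta$ is a standard normal variable, independent of $Z$ and fixed by the shifts. Each estimator for $X$ equals $\eta^{2q-2}$ times the same estimator for $Z$, and $\E|\eta|^{-1}=\infty$.

\smallskip
(iii) Let $B^0,B^1,\dots$ be independent two-sided Brownian motions, and let $U_t$ shift their increments. For $\lambda_0=1$ and numbers $\lambda_k\in(0,1]$ to be chosen, put
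\[
Y^k_t\coloneqq\sqrt{2\lambda_k}\int_{-\infty}^te^{-\lambda_k(t-s)}dB^k_s .
\]
We take $Z=Y^0$. The process $Y^k$ has the law of $(Z_{\lambda_kt})_t$. Define
\[
F_k\coloneqq Z_0\prod_{j=1}^k(1-\eta_jY^j_0)^j,\qquad
X_t\coloneqq Z_t\prod_{j=1}^\infty(1-\eta_jY_t^j)^j .
\]
The degree of $F_k$ is $d_k=1+k(k+1)/2$. Choose successively $\eta_k\in(0,2^{-k})$ so small that
\[
\|F_k-F_{k-1}\|_{L^2}\le2^{-k}\min\{1,\epsilon_0,\dots,\epsilon_{d_k}\}.
\]
This choice does not depend on the $\lambda_j$. Then $F_k$ converges in $L^2$ to some $F$. Since $J_d(F_k-F_{k-1})=0$ for $d>d_k$, we have $\|J_d(F-Z_0)\|_{L^2}\le\epsilon_d$ for all $d$.

As $\lambda_j\le1$, the variable $\Sigma_T\coloneqq\sum_{j\ge1}j\eta_j\sup_{|t|\le T}|Y^j_t|$ has finite mean. So the product defining $X$ converges locally uniformly, $X$ has continuous paths, and $X_t=U_tF$. The product over $j\ge1$ is square integrable and independent of $Z$. Hence $X$ is centered and $|\E[X_0X_t]|\le\E[F^2]e^{-|t|}$. The process is ergodic because the Brownian shift is. It satisfies \eqref{eq:pnd} because it is centered and adapted to the Brownian increments, whose remote past is trivial.

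We now choose the $\lambda_k$. Let $r_k\in(0,\frac14)$ be the value of the standard normal density at $1+1/\eta_k$. Then $\PP(|Z_0-1/\eta_k|<r_k)\ge2r_k^2$. By continuity of $Z$, we can take $\lambda_k$ so small that the event
\[
E_k\coloneqq\Big\{\sup_{0\le t\le k}|Y^k_t-1/\eta_k|<r_k\Big\}
\]
has probability at least $r_k^2$.

Fix $T>0$, and choose $M$ such that $e^{\Sigma_T}\sup_{|t|\le T}|Z_t|\le M$ with probability at least $\frac12$. Consider the event that the product of all factors of $X_t$ other than $(1-\eta_kY_t^k)^k$ is bounded by $M$ in absolute value on $[0,T]$. It has probability at least $\frac12$ and is independent of $E_k$. So, for $k\ge T$,
\[
\PP\Big(\sup_{0\le t\le T}|X_t|\le Mr_k^k\Big)\ge\tfrac12r_k^2 .
\]
It follows that $\E[(\sup_{[0,T]}X^2)^{-p}]\ge\frac12M^{-2p}r_k^{2-2pk}$, which tends to infinity with $k$. Each estimator is bounded by the supremum of $X^2$ over its window, and the proof is complete. \qed

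\begin{remark}
The threshold $n>2pq$ is also sharp for centered processes in a single chaos. Given $\Delta$ and a Brownian motion $B$, let $X_t=\prod_{j=0}^{q-1}(B_{t-j\Delta}-B_{t-(j+1)\Delta})$. If $q$ divides $n$, there are $n/q$ increments such that each of $X_\Delta,\dots,X_{n\Delta}$ has one of them as a factor. Hence $\PP(\max_k|X_{k\Delta}|\le\varepsilon)\ge c\varepsilon^{n/q}$ for $\varepsilon\le1$.
\end{remark}

\section{Applications to chaos-driven Ornstein-Uhlenbeck processes}\label{sec:OU}

Let $U$ have continuous spectrum. Let $(R_t)_{t\in\R}$ be a mean-square continuous process in $\cP^q$ with $R_{t+s}=R_t+U_tR_s$, and assume that some $R_t$ is nonconstant. For $\theta>0$, consider
\[
dX^\theta_t=-\theta X_t^\theta\,dt+dR_t,\qquad X^\theta_0=0 .
\]
Since $\|R_t\|_{L^2}\le C(1+|t|)$, the variable $F\coloneqq-\theta\int_{-\infty}^0e^{\theta s}R_s\,ds$ belongs to $\cP^q$. The process $X_t=U_tF$ satisfies $X_t-X_0+\theta\int_0^tX_sds=R_t$. Hence $F$ is nonconstant, and $X_t^\theta=X_t-e^{-\theta t}X_0$. Put $f\coloneqq\E[F^2]$.

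\begin{corollary}
Let $g\in C^2(0,\infty)$ satisfy $|g''(x)|\le C(x^{-a}+x^a)$ for some $a>0$. Fix $p\ge1$ and $T_0>0$. There are $\Delta_0,C>0$ such that
\[
\big\|g(f_*)-g(f)-g'(f)(f_*-f)\big\|_{L^p}\le C\,\|f_*-f\|_{L^2}^2
\]
whenever $f_*=\widehat f_T(X^\theta)$ with $T\ge T_0$, or $f_*=\widetilde f_{n,\Delta}(X^\theta)$ with $n\Delta\ge T_0$ and $\Delta\le\Delta_0$.
\end{corollary}

\begin{proof}
By Taylor's formula, the remainder is at most $C(1+f_*^{-a}+f_*^a)(f_*-f)^2$ in absolute value. The first factor is bounded in $L^{2p}$, by Theorem \ref{thm:neg}(ii) and because $X^\theta_t$ has bounded moments of all orders. Since $f_*-f\in\cP^{2q}$, the Cauchy-Schwarz inequality and hypercontractivity finish the proof.
\end{proof}

When $\theta=g(f)$, the moment estimator of the drift is $g(f_*)$. If $R$ is a standard Hermite process of any order with Hurst index $H$, then $g(x)=(H\Gamma(2H)/x)^{1/(2H)}$, which satisfies the hypothesis; limit laws in this model were obtained in \cite{NT}. In general, let $v=\|f_*-f\|_{L^2}$ and suppose that $vg'(f)\ne0$. The Wasserstein distance between $(g(f_*)-\theta)/(vg'(f))$ and $(f_*-f)/v$ is then at most $Cv$, whether or not the limit is Gaussian. For Gaussian noise, this is the step for which negative moments were used in \cite{DEKN}.

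\section{Technical results}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:roots}}
Put $Q_{k,m}=Q_k$. Going down from $i=m$, let $Q_{k,i-1}(x_1,\dots,x_{i-1})$ be the leading coefficient of $Q_{k,i}$ as a polynomial in $x_i$. Then $Q_{k,i}$ has degree $\alpha_{ki}$ in $x_i$, and $Q_{k,0}=\kappa_k$.

For almost every $(x_1,\dots,x_{i-1})$, the polynomials $x_i\mapsto Q_{k,i}$, $1\le k\le n$, have nonzero leading coefficients and at most $q$ complex roots in total. Let $\delta_i(x_1,\dots,x_i)$ be the minimum of $1$ and the distances from $x_i$ to the real parts of these roots. Factoring gives $|Q_{k,i}|\ge|Q_{k,i-1}|\,\delta_i^{\alpha_{ki}}$, which proves the first assertion.

For a nonincreasing function $\varphi\ge0$ of one variable,
\[
\int_\R\varphi(\delta_i)\frac{dx_i}{1+x_i^2}\le\pi\varphi(1)+2q\int_0^1\varphi(u)\,du\le(\pi+2q)\int_0^1\varphi(u)\,du .
\]
Integrating over $x_m,x_{m-1},\dots,x_1$, in this order, proves the second assertion. \qed

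\subsection{Proof of Proposition \ref{prop:free}}
Let $G_i$ have degree $d_i$ and top kernel $g_i$. Part (a) is the case $N=1$ of the next lemma. Its proof, by a minimal identity, follows an idea of \cite{BDE}.

\begin{lemma}\label{lem:generic}
For each $N$, the functions $(h_1,\dots,h_N)\mapsto g_i(h_{j_1},\dots,h_{j_{d_i}})$, where $i\le m$ and $j_1\le\dots\le j_{d_i}\le N$, are algebraically independent on $\HC^N$. The set of their joint values at linearly independent $h_1,\dots,h_N$ has nonempty interior.
\end{lemma}

\begin{proof}
Suppose that there is a nontrivial polynomial relation. We may take it homogeneous in each $h_j$. Full polarization turns it into an identity
\begin{equation}\label{eq:ident}
\sum_\pi c_\pi\prod_{(B,i)\in\pi}g_i(u_B)=0\qquad\text{for all }u_1,\dots,u_L\in\HC .
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,L\}$ in which each block $B$ has a label $i$ with $|B|=d_i$, and $u_B=(u_j)_{j\in B}$. The $c_\pi$ are not all zero, since identifying variables recovers the relation up to a positive factor. Take such an identity with $L$ minimal. Clearly $L\ge1$.

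Let $B$ be a block of the largest size $d$ among the partitions with $c_\pi\ne0$. The terms in which $B$ is a block add up to $\sum_{i:d_i=d}g_i(u_B)A_i(u_{B^c})$. Each $A_i$ is a sum as in \eqref{eq:ident}, in fewer vectors, and at least one $A_i$ has a nonzero coefficient. By minimality, we can fix $u_{B^c}$ so that the numbers $a_i=A_i(u_{B^c})$ are not all zero.

In each of the remaining terms, $B$ meets at least two blocks. Set $u_j=h$ for all $j\in B$. Then \eqref{eq:ident} expresses $\sum a_ig_i(h,\dots,h)$ as a combination of products of at least two forms of positive degree. These forms are contractions of the $g_i$ with fixed vectors, so each is zero or the top form of an element of $\cP$. Hence $\sum a_iG_i\in\cD^d$, against freeness.

For the second assertion, let $E_k$ be increasing finite-dimensional subspaces with dense union in $\HC$. The relations which hold on $E_k^N$ form a decreasing sequence of prime ideals in a polynomial ring with finitely many variables. Such a sequence stabilizes, and its intersection is zero by continuity. So the functions are algebraically independent on some $E_k^N$ with $\dim E_k\ge N$. By the Jacobian criterion, they define a submersion on a dense open subset of $E_k^N$.
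\end{proof}

\begin{lemma}\label{lem:grad}
Suppose that all the $G_i$ have the same degree $d$. For every $p>0$ there is $C$ such that, for all unit vectors $v\in\R^m$, all $H\in\cP^{d-1}$ and all $\varepsilon>0$,
\[
\PP\big(\|D(v\cdot G+H)\|_\HC\le\varepsilon\big)\le C\varepsilon^p .
\]
\end{lemma}

\begin{proof}
For $d=1$ the norm is deterministic and bounded below. Let $d\ge2$, $s=2^{d-1}p$ and $N>m+s$. For an $m$-tuple $\gamma$ of symmetric $d$-linear forms on $\R^N$ and $y\in(\R^N)^{d-1}$, put
\[
\sigma(\gamma,y)\coloneqq\min_{|v|=1}\Big|\sum_iv_i\gamma_i(y_1,\dots,y_{d-1},\cdot)\Big| .
\]
Call $\gamma$ \emph{good} if $\sigma(\gamma,y)^{-s}$ is integrable for the standard Gaussian measure in $y$. By homogeneity in $y$ and comparison of Gaussian densities, this property is invariant under a change of basis of $\R^N$.

Almost every $\gamma$ is good. To see this, let the $\gamma_i$ be independent standard Gaussian forms. For fixed nonzero $y_j$, the vectors $\gamma_i(y_1,\dots,y_{d-1},\cdot)$ are independent and have a common Gaussian law. It is nondegenerate, since a symmetric product of nonzero vectors is nonzero. By compactness and homogeneity, its covariance is at least $c\prod_j|y_j|^2$ times the identity. The least singular value of a standard Gaussian $m\times N$ matrix has negative moments of all orders below $N-m+1$. Hence $\E_\gamma[\sigma(\gamma,y)^{-s}]\le C\prod_j|y_j|^{-s}$, which is integrable in $y$.

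By Lemma \ref{lem:generic} and a change of basis, there are orthonormal $h_1,\dots,h_N$ such that the restriction $\gamma$ of $(g_1,\dots,g_m)$ to their span is good. Condition on the restriction of $W$ to the orthogonal complement. Then $v\cdot G+H$ is a polynomial $Q$ in $\zeta=(W(h_j))_{j\le N}$, with top part $\sum_iv_i\gamma_i(\zeta,\dots,\zeta)$. Moreover, $\|D(v\cdot G+H)\|_\HC\ge|\nabla Q(\zeta)|$.

We remove the lower order terms by Weyl differencing. Let $\zeta_j^0,\zeta_j^1$, $1\le j<d$, be independent centered Gaussian vectors with covariance $(d-1)^{-1}$ times the identity. For $\omega\in\{0,1\}^{d-1}$, put $\zeta^\omega=\sum_j\zeta_j^{\omega_j}$. Applying the Cauchy-Schwarz inequality $d-1$ times,
\[
\PP(|\nabla Q(\zeta)|\le\varepsilon)^{2^{d-1}}\le\PP\big(|\nabla Q(\zeta^\omega)|\le\varepsilon\text{ for all }\omega\big).
\]
The alternating sum of the $\nabla Q(\zeta^\omega)$ equals $d!\sum_iv_i\gamma_i(y_1,\dots,y_{d-1},\cdot)$, where $y_j=\zeta_j^0-\zeta^1_j$. The right-hand side is thus at most $\PP(\sigma(\gamma,y)\le C\varepsilon)\le C\varepsilon^s$. The constant does not depend on $v$, on $H$ or on the conditioning.
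\end{proof}

We can now prove part (b). We use the following criterion \cite[Lemma 2.3.1 and Proposition 2.1.5]{Nu}: a vector $G$ with components in $\mathbb D^\infty$ has a density in the Schwartz class if
\begin{equation}\label{eq:crit}
\sup_{|v|=1}\PP\big(\|D(v\cdot G)\|_\HC\le\varepsilon\big)=O(\varepsilon^p)\quad\text{as }\varepsilon\to0,\text{ for every }p.
\end{equation}

Let $\bar d=\max_id_i$ and $\vartheta_d=4^{d-\bar d-1}$ for $1\le d\le\bar d$. For a unit vector $v$, write $v^{(d)}=(v_i)_{i:d_i=d}$. When $\varepsilon$ is small, uniformly in $v$, there is $d$ with $|v^{(d)}|\ge\varepsilon^{\vartheta_d}$. Take the largest such $d$. Then $|v_i|\le\varepsilon^{4\vartheta_d}$ whenever $d_i>d$.

Outside an event of probability $O(\varepsilon^p)$ for every $p$, we have $\max_i\|DG_i\|_\HC\le\varepsilon^{-\vartheta_d}$. There, $\|D(v\cdot G)\|_\HC\le\varepsilon$ implies
\[
\frac1{|v^{(d)}|}\Big\|D\sum_{i:\,d_i\le d}v_iG_i\Big\|_\HC
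\le\frac{\varepsilon+m\varepsilon^{3\vartheta_d}}{\varepsilon^{\vartheta_d}}\le(m+1)\varepsilon^{2\vartheta_d}.
\]
By Lemma \ref{lem:grad}, applied to the $G_i$ of degree $d$, this event also has probability $O(\varepsilon^p)$ for every $p$, uniformly in $v$. So \eqref{eq:crit} holds, and (b) follows. \qed

\end{document}
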